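# Spectral Methods Learn the Logistic Normal Topic Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Correlated Topic Model (CTM) of Blei and Lafferty draws topic proportions from a logistic normal distribution. We prove that it can be learned with polynomial time and sample complexity for every full-rank topic-word matrix, provided the latent Gaussian has bounded mean entries and covariance eigenvalues bounded above and below. The pattern of correlations is otherwise arbitrary. The algorithm recovers the topics, the mean and the covariance. It needs no anchor words and no nearly pure documents, and the number of words per document is a constant, independent of the number of topics, the vocabulary size and the accuracy. The proof replaces diagonalization of moment tensors by polynomial filters of lognormal variables, which show that each hidden coordinate can be approximated from the leading eigenvectors of a random combination of cumulant slices.

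## 1 Introduction

A topic model describes each document as a mixture of $k$ distributions over words. In Latent Dirichlet Allocation (LDA) [14] the mixing proportions are Dirichlet, so no two topics are positively correlated. Blei and Lafferty [13] removed this restriction by taking the proportions to be the softmax of a Gaussian vector. Their CTM is the standard model of correlated topics. It is fitted by variational inference [13] or Gibbs sampling [16], and neither is known to recover the parameters in polynomial time.

Spectral methods learn LDA from three words per document, for any linearly independent topics [2]. Arabshahi and Anandkumar [4] sought such a guarantee for correlated topics, noting that none was available for the CTM. They obtained one for Normalized Infinitely Divisible (NID) priors whose Lévy measures are proportional, by finding a combination of moments that is diagonal in the topic basis. Diagonality limits the possible correlations. It forces $\mathbb E[h_ih_j]/(\mathbb Eh_i\,\mathbb Eh_j)$ to be the same for all $i\ne j$, where $h$ is the vector of proportions. All off-diagonal covariances then have one sign, and since $\sum_ih_i=1$, none is positive.

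Guarantees for general correlations assume more about the topics or the documents. Arora et al. [5, 6] require an anchor word for each topic, and [6] asks whether this is necessary for polynomial-time learning. Expansion conditions [3] require many zeros in the topic-word matrix. Scattering conditions [9, 15, 20] give identifiability through nonconvex volume problems. The algorithms of [7, 11] use nearly pure documents, but in the models considered here only a $k^{-\Omega(\log k)}$ fraction of documents give half their weight to one topic.

We show that a well-conditioned CTM can be learned under the same hypothesis on the topics as LDA, namely linear independence. To our knowledge this is the first polynomial-time guarantee for the CTM without further structure in the topics. We also know of no earlier proof that such models are identified by documents whose length is independent of $k$.

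The obstacle is that logistic normal moments have no closed form, and the covariance contributes order $k^2$ unknowns to their off-diagonal entries. We use a different property. If $z$ is a lognormal vector with log-covariance $\Sigma$, then $\operatorname{Cov}(f(z_i),z_l)$ is a function of $\Sigma_{il}$ that can be prescribed almost freely by choosing the polynomial $f$. One choice exposes the hidden coordinates to a spectral search. Another gives a statistic that is sensitive to the topics and insensitive to the prior.

Several tools come from earlier work. Random contraction of tensors with dependent coordinates is used in dictionary learning [8, 23, 25], where the tensors are close to diagonal. Our analysis of it follows the proof of the dual Sudakov inequality [22]. The iterated Poincaré argument is in the style of [1]. The refinement combines a fixed-point step like FastICA [21] with bias correction by simulation [18]. For bounded $k$ we adapt the Noetherian argument of [10].

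Section 2 defines the model and Section 3 develops the properties of its prior. Section 4 gives the theorem, the algorithm and an overview of the proof. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2 Logistic Normal Topic Models

The topic-word matrix $A=[\mathbf a_1|\cdots|\mathbf a_k]\in\mathbb R^{d\times k}$, with $k\ge2$, has probability vectors as columns. Words are encoded as standard basis vectors of $\mathbb R^d$. Each document is generated independently in three steps.

1. Draw $\eta\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^k$.
2. Set $h_i=e^{\eta_i}/\sum_le^{\eta_l}$.
3. Draw words $x_1,\dots,x_L$ independently from the distribution $Ah$.

For $n\le L$ this gives
$$\mathbb E[x_1\otimes\cdots\otimes x_n]=\mathbb E(Ah)^{\otimes n}.\tag{1}$$

Let $\Pi$ be the orthogonal projection onto $H=\mathbf 1^\perp$. The vector $h$ depends only on $\Pi\eta$. We therefore replace $\mu$ by $\Pi\mu$ and $\Sigma$ by $\Pi\Sigma\Pi+\mathbf 1\mathbf 1^\top/k$, so that $\mu\in H$ and $\Sigma\mathbf 1=\mathbf 1$. The task is to estimate $(A,\mu,\Sigma)$.

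**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p$ for the $L^p$ norm of a random variable. The entrywise product is $\circ$, and $\exp$ and $\log$ act entrywise. Constants in $C$ and $O(\cdot)$ depend only on the parameter $\kappa$ below and on any subscripts.

## 3 Properties of Logistic Normal Distributions

Put $g=\eta-\mu$, $s_i=\Sigma_{ii}$ and $z_i=e^{g_i-s_i/2}$, so that $\mathbb Ez_i=1$. Let $\pi$ be the probability vector with $\pi_i\propto e^{\mu_i+s_i/2}$. Then
$$h=\pi\circ w,\qquad w=z/S,\qquad S=\langle\pi,z\rangle .$$
Fix $\kappa\ge2$ and $c=1/\kappa$. Let $\mathcal P$ be the set of probability vectors with entries in $[e^{-2\kappa}/k,e^{2\kappa}/k]$. Call $\theta=(\Sigma,\pi)$ *admissible* if $\Sigma\mathbf 1=\mathbf 1$, $cI\preceq\Sigma\preceq\kappa I$ and $\pi\in\mathcal P$. All parameters in this section are admissible.

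### 3.1 Lognormal Vectors

The rows $\Sigma_i$ satisfy $\|\Sigma_i\|\le\kappa$, and
$$\Sigma_{il}\le (s_i+s_l)/2-c\qquad(i\ne l).\tag{2}$$
Let $K=\mathbb Ezz^\top=\exp\Sigma$ and $\Gamma=\operatorname{Cov}(z)=\sum_{n\ge1}\Sigma^{\circ n}/n!$. The Schur product theorem gives $cI\preceq\Gamma\preceq e^\kappa I$. Completing the square gives the *tilting identity*
$$\mathbb E[z_i^bF(z)]=m_i(b)\,\mathbb EF(e^{b\Sigma_i}\circ z),\qquad m_i(b)=e^{s_ib(b-1)/2}.\tag{3}$$
We also use the Gaussian Poincaré inequality in $L^p$ [24]: for smooth $F(g)$ and $p\ge2$,
$$\|F-\mathbb EF\|_p\le C\sqrt p\,\big\|\,\|\nabla_gF\|\,\big\|_p.\tag{4}$$
In particular $\|\langle u,z-\mathbf 1\rangle\|_p\le C_p\|u\|$.

**Lemma 1 (Polynomial filters).** *The map $f\mapsto\varphi$, where $\varphi(t)=\mathbb Ef(tz_i)$, is a degree-preserving bijection on polynomials. It satisfies*
$$\operatorname{Cov}(f(z_i),z_l)=\varphi(e^{\Sigma_{il}})-\varphi(1),\qquad \partial\varphi/\partial s_i=t^2\varphi''/2,$$
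$$\mathbb Ef^{(n)}(tz_i)=e^{-s_in(n-1)/2}\varphi^{(n)}(te^{-ns_i}).$$

*Proof.* For $f(y)=y^b$ we have $\varphi(t)=m_i(b)t^b$, and the formulas follow from (3). Extend by linearity. ∎

### 3.2 Normalized Lognormal Vectors

The centered word distribution of a document is a linear image of
$$r=\Pi(w-\mathbb Ew).$$
We have $\|S-1\|_p\le C_pk^{-1/2}$, and $1/S\le\sum_l\pi_l/z_l$ has bounded moments. Hence, for unit $u\in H$ and all $i$,
$$\|\langle u,r\rangle-\langle u,z-\mathbf 1\rangle\|_p+\|r_i-(z_i-1)\|_p\le C_pk^{-1/2}.\tag{5}$$
Let $T_n$ be the $n$th cumulant tensor of $r$. The moment-cumulant relation gives, for every polynomial $F$,
$$\operatorname{Cov}(F(r),r)=\sum_{n\ge1}\frac1{n!}T_{n+1}\big(\mathbb E\nabla^nF(r),\,\cdot\,\big).\tag{6}$$

**Lemma 2 (Dimension-free bounds).** *For every polynomial $F$, every $p\ge2$ and every vector $v$,*
$$\|F(r)-\mathbb EF(r)\|_p\le\sum_{n\ge1}C_{n,p}\|\mathbb E\nabla^nF(r)\|_F,\qquad \|T_n(v,\cdot,\dots,\cdot)\|_F\le C_n\|v\|.$$

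The next lemma isolates the effect of dividing by $S$. Consider a smooth admissible path $\theta_t$ and a matrix $E=\Pi E\Pi$. Dots denote derivatives at $t=0$. The pair has *unit speed* if $\|\dot\Sigma\|+\sqrt k\|\dot\pi\|+\|E\|\le1$.

**Lemma 3 (Normalization).** *Assume unit speed. Let $f$ apply a polynomial $f_i$ to coordinate $i$, with degrees and coefficients bounded by $D$. Put $Z=z+tE(z-\mathbf 1)$, $\alpha=\mathbb Ef'(Z)$ and $\beta=\mathbb E[f'(Z)\circ(Z-\mathbf 1)]$. Then*
$$\operatorname{Cov}\big(f(\mathbf 1+(I+tE)r),r\big)=\big[\operatorname{Cov}(f(Z),z)-\alpha(\Gamma\mathbf 1/k)^\top-\beta(\Gamma\pi)^\top\big]\Pi+\mathcal R_t,$$
*where $\|\mathcal R_0\|+\|\dot{\mathcal R}\|\le C_Dk^{-1/2}$. At $t=0$, the matrix $\operatorname{Cov}(f(Z),z)$ and its derivative have norm at most $C_D$.*

Taking $f$ to be the identity and $E=0$ shows that $\operatorname{Cov}(r)-\Pi\Gamma\Pi$ and its derivative are $O(k^{-1/2})$.

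## 4 Learning Logistic Normal Topic Models through Spectral Methods

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $|\mu_i-\mu_j|\le\kappa$ for all $i,j$.

**Assumption 2.** The $k$th singular value of $A$ is at least $\sigma>0$.

**Theorem 1 (Guaranteed learning of the CTM).** *For every $\kappa\ge2$ there are constants $L$ and $C_0$, depending only on $\kappa$, and a randomized algorithm with the following property. It receives $k$, $\sigma$, $\varepsilon\in(0,1)$ and independent $L$-word documents from any CTM satisfying Assumptions 1 and 2. It uses at most $(kd/(\sigma\varepsilon))^{C_0}$ documents and operations. With probability at least $0.9$, its output satisfies, after a relabeling of the topics,*
$$\max_i\|\hat{\mathbf a}_i-\mathbf a_i\|_{\ell_1}+\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\le\varepsilon .$$

Since $L$ does not depend on $\varepsilon$, identifiability follows.

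**Corollary 1.** *Among $k$-topic models with linearly independent topics that satisfy Assumption 1, the distribution of $L(\kappa)$-word documents determines $(A,\mu,\Sigma)$ up to relabeling.*

**Remark 1: the correlations covered.** The eigenvectors of $\Sigma$ on $H$ are unrestricted. The covariance may be dense, the variances may differ, and every topic may have correlations of constant size and either sign with other topics. No genericity is assumed. Assumption 1 does exclude variances that grow with $k$, and latent factors that create a growing eigenvalue.

**Remark 2: three words do not suffice.** For $k=2$ with both topics on a fixed line, the model has four free parameters, while three-word documents reveal only three moments of the position of $Ah$ on that line. No continuous map from an open subset of $\mathbb R^4$ to $\mathbb R^3$ is injective.

**Remark 3: the constants.** Parts of the proof use compactness, and we give no explicit bounds on $L$ and $C_0$. Finitely many constants depending on $\kappa$ are built into the algorithm. We count operations on real numbers, and we make no claim of practical efficiency.

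### Overview of the proof of Theorem 1

We double $\kappa$ once, so that the true parameter is admissible and $\Sigma$ has spectrum in $[2c,\kappa/2]$. We assume $k\ge k_0(\kappa)$ here. Smaller $k$ is treated in Appendix E.

Let $M$ have columns $M_i=\pi_i(\mathbf a_i-A\pi)$. Then $M\mathbf 1=0$ and
$$Ah=A\pi+Mw,\qquad Ah-\mathbb EAh=Mr.\tag{7}$$
For $v\in H$ we have $Mv=A\operatorname{diag}(\pi)(v-\langle\pi,v\rangle\mathbf 1)$, so $\|Mv\|\ge\sigma\|v\|/(Ck)$. By Lemma 3, $\operatorname{Cov}(Ah)$ has rank $k-1$ and its nonzero eigenvalues are at least $\sigma^2/(Ck^2)$.

Whitening on the top $k-1$ eigenvectors of an accurate estimate of $\operatorname{Cov}(Ah)$ gives a map $W:\mathbb R^d\to H$ of norm $O(k/\sigma)$ such that
$$\xi=W(Ah-\mathbb EAh)=Nr,\qquad N=WM,$$
has covariance between $\Pi/2$ and $2\Pi$. Thus $N$ and $N^{-1}$ have norm $O(1)$. Inverses of such maps are always taken on $H$.

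By (1) and Hoeffding's inequality, polynomially many documents give all moments of $\xi$ of order at most $L$ to any inverse-polynomial accuracy. The following three steps use only these moments.

**Proposition 1 (Candidates).** *There is $R=R(\kappa)$ such that the following holds for each $\delta>0$ and all $k\ge k_0(\kappa,\delta)$. From moments of order $O_\delta(1)$, in time $k^{O_\delta(1)}$, one can list vectors $b\in H$ whose images $u=N^\top b$ have norm at most $R$. With probability $0.99$, each $e_i$ is within $\delta$ of some $u$.*

Write $X_u=1+\langle u,z-\mathbf 1\rangle$, so that $X_{e_i}=z_i$. We do not know the vectors $u$. By (5), however, the joint moments of the variables $1+\langle b,\xi\rangle$ give those of the $X_u$ up to an error that vanishes as $k$ grows.

**Proposition 2 (Selection).** *For each $\delta>0$ there are $P$ and $\delta_0>0$, independent of $k$, with the following property. Suppose a list of vectors of norm at most $R$ contains a $\delta_0$-approximation of each $e_i$. Given the moments $\mathbb EX_u^aX_v^b$, $a+b\le P$, to accuracy $\delta_0$, one can select in polynomial time $k$ members that are, in some order, within $\delta$ of $e_1,\dots,e_k$.*

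A lognormal law is not determined by its moments [19], so the selection cannot test lognormality in distribution. It uses the growth rates of the moments.

**Proposition 3 (Refinement).** *There is $\delta'=\delta'(\kappa)>0$ such that the following holds for $k\ge k_0(\kappa)$. Suppose we are given $b_1,\dots,b_k\in H$ with $\|N^\top b_i-e_i\|\le\delta'$, and the moments of $\xi$ of order $O(1)$ to accuracy $(\varepsilon/k)^C$. In time $(k/\varepsilon)^{O(1)}$ one can find $B,\hat\Sigma,\hat\pi$ such that, with probability $0.99$,*
$$\|BN-\Pi\|+\|\hat\Sigma-\Sigma\|+\sqrt k\|\hat\pi-\pi\|\le\varepsilon .$$

The starting accuracy $\delta'$ depends on neither $k$ nor $\varepsilon$. This is why the document length is constant and the running time polynomial.

> **Algorithm 1: Parameter Learning**
>
> 1. Whiten using word pairs, and estimate the moments of $\xi$ up to order $L$.
> 2. Form random combinations of cumulant slices, and list candidates from nets of their leading eigenspaces (Appendix B).
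> 3. Select $k$ candidates by moment tests, in order of increasing variance (Appendix C).
> 4. Build step filters and iterate the updates (12) (Appendix D).
> 5. Recover $A$ and $\mu$ from (13).

## 5 Conclusion

A well-conditioned CTM can be learned in polynomial time from documents of constant length, for any linearly independent topics. Two questions remain: how small $L$ can be, and whether the upper bound on the spectrum of $\Sigma$ can be replaced by a bound on its diagonal.

## Appendix

### A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Since $\partial w_i/\partial g_l=w_i(1_{i=l}-\pi_lw_l)$,
$$\nabla_gF(r)=w\circ\Pi\nabla F-(\pi\circ w)\langle w,\Pi\nabla F\rangle .$$
Each $w_l$ has bounded moments, and so does $\|\pi\circ w\|\,\|w\|$. By (4) and the inequalities of Hölder and Minkowski,
$$\|F-\mathbb EF\|_p\le C_p\Big(\sum_l\|\partial_lF\|_{2p}^2\Big)^{1/2}\le C_p\|\mathbb E\nabla F\|+C_p\Big(\sum_l\|\partial_lF-\mathbb E\partial_lF\|_{2p}^2\Big)^{1/2}.$$
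Iterating proves the first claim.

Given a symmetric $n$-tensor $Q$, take $F$ with leading part $\langle Q,r^{\otimes n}\rangle$. Choose its lower parts, in decreasing order of degree, so that $\mathbb E\nabla^jF=0$ for $1\le j<n$. Then (6) and the first claim give $T_{n+1}(Q,v)=\operatorname{Cov}(F,\langle v,r\rangle)\le C_n\|Q\|_F\|v\|$. ∎

**Proof of Lemma 3.** Constants here may depend on $D$, and bounds on random variables hold in every fixed $L^p$. Couple the path by $g=\Sigma_t^{1/2}g_0$. Then $\dot g=Yg$ with $\|Y\|=O(1)$, and $\dot z_i=z_i(\dot g_i-\dot s_i/2)$ has mean zero.

Call a random vector $V$ *regular* if $V_i=O(1)$ for all $i$ and $\langle u,V-\mathbb EV\rangle=O(1)$ for all unit $u$. For coordinatewise polynomials $p$ with bounded degrees and coefficients, $p(z)$ is regular by (4).

The vector $p(z)\circ Y\zeta$ is also regular when $\|Y\|=O(1)$ and $\zeta$ is $g$ or $z-\mathbf 1$. Indeed, the $g_l$-derivative of its inner product with $u$ is
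$$u_lz_lp_l'(z_l)(Y\zeta)_l+\frac{\partial\zeta_l}{\partial g_l}\sum_iu_iY_{il}p_i(z_i).$$
By regularity of $p(z)$, the last sum has norm at most $|(Y^\top(u\circ\mathbb Ep(z)))_l|+C(\sum_iu_i^2Y_{il}^2)^{1/2}$. The squares of these bounds sum to $O(1)$ over $l$, so (4) applies. Hence $p(Z)$ and its derivative are regular at $t=0$.

Put $a=\langle\mathbf 1/k,z-\mathbf 1\rangle$, $b=1-1/S$ and $\nu=\mathbb E[b(Z-\mathbf 1-a\mathbf 1)]$. Then
$$y:=\mathbf 1+(I+tE)r=Z-a\mathbf 1-b(Z-\mathbf 1)+ab\mathbf 1+\nu .$$
The scalars $a,b,\nu_i$ are $O(k^{-1/2})$, and $b-(S-1)=O(1/k)$. The same bounds hold for their derivatives.

Expand $f_i(y_i)$ as a polynomial in $a,b,\nu_i$. Terms of degree at least two contribute $O(k^{-1/2})$ to $\langle u,f(y)\rangle$. The linear terms are
$$-a\langle u,f'(Z)\rangle-b\langle u,f'(Z)\circ(Z-\mathbf 1)\rangle+\langle u\circ\nu,f'(Z)\rangle .$$
By regularity, replacing each random vector by its mean costs $O(k^{-1/2})$. So does replacing $b$ by $S-1$. The product rule gives the same estimates for the derivatives. Thus, up to a deterministic term,
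$$\langle u,f(y)\rangle=\langle u,f(Z)-a\alpha-(S-1)\beta\rangle+O(k^{-1/2}),$$
both in value and in derivative. The main term and its derivative have variance $O(1)$. The case $f(y)=y$, $E=0$ approximates $\langle v,r\rangle$ by $\langle\Pi v,z\rangle$ in the same sense. Taking covariances proves the lemma. ∎

### B. Proof of Proposition 1

Fix $i$. Choose $\varphi$ with $\varphi'(t)=1-(1-e^{-2\kappa}(t-e^{-s_i})^2)^n$. Then $\varphi'(e^{-s_i})=0$. Because $e^{-s_i}\le e^{-c}<1$, a large $n=n(\kappa,\delta)$ ensures
$$|\varphi(t)-\varphi(1)-(t-1)|\le\delta|t-1|\qquad(0\le t\le e^\kappa).$$
By Lemma 1, the corresponding $f$ satisfies $\mathbb Ef'(z_i)=0$ and $\|\operatorname{Cov}(f(z_i)-z_i,z)\|\le C\delta$.

In this proof $T_n$ denotes the cumulants of $\xi$, which also obey (6) and the bound in Lemma 2. Let $V=\operatorname{Cov}(\xi)$ and $b_i=N^{-\top}\Pi e_i$, so that $\langle b_i,\xi\rangle=r_i$. For a tuple $t=(t_j)_{2\le j\le\deg f}$, where $t_j$ is a tensor of order $j-1$, define the symmetric matrix
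$$\mathcal T(t)=\sum_jT_{j+1}(t_j,\cdot,\cdot).$$
Put $t_j^*=\mathbb Ef^{(j)}(1+r_i)\,b_i^{\otimes(j-1)}/j!$ and $Q=\mathcal T(t^*)$. Then $\|t^*\|$ and $\|Q\|_F$ are at most $C_\delta$.

Apply (6) to $f(1+\langle b_i,\xi\rangle)$. By (5), its first term is $O_\delta(k^{-1/2})$, and the others sum to $Qb_i$. For large $k$ we obtain
$$\|Vb_i-Qb_i\|\le C\delta.\tag{8}$$

Let $\gamma$ be a standard Gaussian tuple. A symmetric Gaussian series $\sum_j\gamma_jY_j$ in dimension $k$ has expected norm at most $(2\|\sum_jY_j^2\|\log2k)^{1/2}$ [26]. For $\mathcal T(\gamma)$, the variance parameter is $\max_{\|v\|=1}\sum_j\|T_{j+1}(v,\cdots)\|_F^2\le C_\delta$. Hence, for some $\lambda=C_\delta\sqrt{\log k}$, the symmetric set $\{t:\|\mathcal T(t)\|\le\lambda\delta\}$ has Gaussian measure at least $1/2$.

Translating a symmetric set by $x$ multiplies its Gaussian measure by at least $e^{-\|x\|^2/2}$. Therefore $\hat Q=\mathcal T(\gamma)/\lambda$ satisfies
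$$\Pr\big(\|\hat Q-Q\|\le\delta\big)\ge\tfrac12e^{-\lambda^2\|t^*\|^2/2}=k^{-O_\delta(1)}.$$
On this event, at most $\|Q\|_F^2/\delta^2\le C_\delta$ eigenvalues of $\hat Q$ exceed $2\delta$ in modulus. By (8), $Vb_i$ is within $C\delta$ of the span of their eigenvectors.

Make $k^{O_\delta(1)}$ draws, and discard those for which this span has dimension above $C_\delta$. For each remaining draw, take a $\delta$-net of the ball of radius $C$ in the span and apply $V^{-1}$. With probability $0.99$, every $b_i$ is within $C\delta$ of a listed vector. Inverse-polynomial moment errors are absorbed in these bounds. Since $\|\Pi e_i-e_i\|=k^{-1/2}$, rescaling $\delta$ finishes the proof. ∎

### C. Proof of Proposition 2

We argue by contradiction along sequences of instances in which $k$, $\Sigma$ and the vectors vary. Limits are taken along a fixed nonprincipal ultrafilter, so every bounded sequence converges. An *index* is a sequence of coordinates, one per instance. Two indices are identified if they agree on a set in the ultrafilter. Bars denote limits of entries. In statements about sequences, moments and $L^p$ norms also stand for their limits.

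The *support* of a bounded sequence $u$ consists of the indices $l$ with $\bar u_l\ne0$. Note that $\sum_l\bar u_l^2<\infty$. For $s\in[c,\kappa]$, say that $u$ has *type $s$* if $\bar s_l\le s$ on its support. Define
$$\tau_j^b(u)=\lim\sum_lu_l(e^{b\Sigma_{jl}}-1),\qquad a_p(u)=\sup_l|\bar u_l|e^{-(p-1)(s-\bar s_l)/2}.$$
By (3),
$$\mathbb E[z_j^bX_u]=\bar m_j(b)(1+\tau_j^b(u)),\qquad \mathbb E[z_jX_u^b]=\mathbb E\big(X_{u\circ e^{\Sigma_j}}+\tau_j^1(u)\big)^b.\tag{9}$$
We write $o_p$ for a quantity tending to zero as $p\to\infty$, at a rate depending only on $\kappa$ and the bound on $\|u\|$.

**Lemma 4 (Growth of moments).** *Let $u$ have type $s$.*

*(a) If $\bar s_j\ge s-c$, then $e^{-b\bar s_j}\tau_j^b(u)=\bar u_j+o_b$.*

*(b) For integers $p$, $e^{-(p-1)s/2}\|X_u\|_p=a_p(u)+o_p$. This remains true if a bounded constant is added to $X_u$.*

*Proof.* (a) The term $l=j$ contributes $\bar u_j(e^{b\bar s_j}-1)$. The terms with $|\Sigma_{jl}|\le c/2$ total at most $Cbe^{bc/2}$, by Cauchy–Schwarz. There are at most $4\kappa^4$ other terms. Each has either $\bar u_l=0$ or, by (2), $\bar\Sigma_{jl}\le\bar s_j-c/2$.

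(b) If $\bar s_j\ge s-c$, Hölder's inequality, (9) and (a) give
$$\|X_u\|_p\ge\frac{|\mathbb Ez_j^{p-1}X_u|}{\|z_j\|_p^{p-1}}\ge e^{(p-1)\bar s_j/2}(|\bar u_j|-o_p).\tag{10}$$
The remaining indices contribute $o_p$ to $a_p(u)$. This proves the lower bound.

For the upper bound, let $q\in\{1,2\}$ and take weights $\lambda_l\ge0$ with maximum $\lambda_*$ and sum $\lambda\le Cn$. We claim that
$$\Big\|\sum_l\lambda_l\frac{z_l^q}{\|z_l^q\|_n}\Big\|_n\le\prod_{t=0}^{n-1}(\lambda_*+\lambda e^{-ct/2})^{1/n}\le(1+o_n)(\lambda_*+n^{-2}).\tag{11}$$
Expand the $n$th power. By (2), the normalized monomial with indices $l_1,\dots,l_n$ has expectation
$$\exp\Big(-\frac{q^2}2\sum_{t<t'}\operatorname{Var}(g_{l_t}-g_{l_{t'}})\Big)\le\exp\big(-c\,\#\{t<t':l_t\ne l_{t'}\}\big).$$
At most one value occurs more than $t/2$ times among $l_1,\dots,l_t$. Summing over $l_{t+1}$ therefore gives at most the $t$th factor in (11). For the second inequality, all but $O(\log n)$ factors are at most $\lambda_*+n^{-2}$, and the others are at most $Cn^3$ times that.

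Put $\omega=e^{(p-1)s/2}$ and $\lambda_l=|u_l|\,\|z_l\|_p/\omega$. Split $\sum_lu_l(z_l-1)$ into three parts. In the last two, $\sum\lambda_l^2\le C$.

- *Coordinates with $s_l>s+1/p$.* Here $\max|u_l|\to0$. By (4), $\sum u_l^2z_l^2$ converges in $L^p$ to a bounded constant. A second use of (4) bounds this part by $C\sqrt p=o_p\omega$.
- *Other coordinates with $\lambda_l\le1/p$.* Inequality (11), with $q=2$ and $n=\lceil p/2\rceil$, gives $\|\sum u_l^2z_l^2\|_n\le C\omega^2/p^2$. By (4), this part is at most $C\omega/\sqrt p$.
- *The remaining coordinates.* Here $\sum\lambda_l\le Cp$, so $\sum|u_l|=o_p\omega$. Inequality (11), with $q=1$ and $n=p$, bounds this part by $\omega(a_p(u)+o_p)$. ∎

Call a sequence $u$ *lognormal with parameter $s\in[c,\kappa]$* if $\mathbb EX_u^p=e^{sp(p-1)/2}$ for all positive integers $p$. Such a $u$ has type $s$. Otherwise, let $s^*>s$ be the supremum of $\bar s_l$ on the support. Then (10) fails for large even $p$ at any supported $j$ with $\bar s_j>\max(s,s^*-c)$.

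Lemma 4(b) now gives $a_p(u)=1+o_p$ for even $p$, and hence for all $p$ by monotonicity. Also $a_p(u)$ decreases to $\max\{|\bar u_l|:\bar s_l=s\}$. So $u$ has a *leader*, meaning an index $j$ with $\bar s_j=s$ and $|\bar u_j|=1$.

**The first test.** For listed variables $X,Y$ and an odd integer $b$, put
$$s(X)=\log\mathbb EX^2,\qquad \ell_X(Y)=\mathbb E[X^bY]/\mathbb EX^{b+1}.$$
Keep those $X$ with $s(X)\in[c,\kappa]$ and $|\mathbb EX^p-e^{s(X)p(p-1)/2}|\le1/P$ for all $p\le P$. Then eliminate, simultaneously, every kept $X$ for which some kept $Y$ satisfies one of the following:

(i) $\mathbb E[Y^{b+1}X]<-1$;

(ii) $|s(X)-s(Y)|\le c$, $\ |\ell_X(Y)|\le2/3$ and $|\ell_Y(X)|\ge\delta/2$.

**Lemma 5.** *Given $\delta\in(0,1)$, take $b$ large, then $P$ large, then $\delta_0$ small. Every $\delta_0$-approximation of a basis vector survives. Every survivor $X_u$ has a coordinate $j$ with $|s_j-s(X_u)|\le\delta$ and $|u_j-1|\le\delta$, such that $|u_l|\le\delta$ for all $l\ne j$ with $s_l\ge s(X_u)-c/2$.*

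*Proof.* Fix $b$ large in terms of $\delta$. Consider counterexamples with $P\to\infty$ and with $\delta_0\to0$ fast enough that approximations of basis vectors are kept. In the limit, all kept variables are lognormal, and every $z_l$ is among them.

Suppose $X=z_j$ is eliminated by $Y=X_v$, of parameter $s$. Rule (i) cannot apply, since $Y^{b+1}z_j\ge0$. Under (ii), Lemma 4(a) gives $|\bar v_j|\le0.7$. For $l\ne j$ in the support of $v$, (2) gives $\bar\Sigma_{jl}\le s-c/2$. Hence
$$a_b(v\circ e^{\Sigma_j})\le e^s\max\{0.7,\ e^{-c/2}(1+o_b)\}.$$
By (9) and Lemma 4(b), $|\ell_Y(z_j)|\le\lambda^b$ for a constant $\lambda<1$. This contradicts (ii).

Now let $X=X_u$ survive, with parameter $s$ and leader $j$. Rule (i) with $Y=z_j$, together with Lemma 4(a), forces $\bar u_j=1$. Suppose an index $l$ has $\bar s_l\ge s-c/2$ and $|\bar u_l|\ge\delta$. Then $\bar s_l\le s$, and $|\ell_{z_l}(X)|>\delta/2$ by Lemma 4(a). Survival forces $|\ell_X(z_l)|\ge2/3$.

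The leader is one such index. If $l\ne j$ were another, Hölder's inequality and Lemma 4(b) would give
$$\frac43\le\max_\pm|\ell_X(z_j\pm z_l)|\le\frac{\|z_j+z_l\|_{b+1}}{\|X\|_{b+1}}\le1+o_b .$$
This is false for large $b$, so no sequence of counterexamples exists. ∎

**The second test.** Call $X,Y$ *$n$-consistent* if $\mathbb EXY\ge0$ and, for all $a+b\le n$,
$$\big|\mathbb EX^aY^b-(\mathbb EX^2)^{a(a-1)/2}(\mathbb EY^2)^{b(b-1)/2}(\mathbb EXY)^{ab}\big|\le1/n.$$
The left side vanishes for any two coordinates of $z$, equal or not.

**Lemma 6.** *Let $u$ be lognormal with parameter $s$, and let $\bar s_j=s$ and $\bar u_j=1$. Suppose that every other supported index $l$ has $\bar s_l<s$, and that for each such $l$ the pair $X_u,z_l$ is $n$-consistent in the limit for all $n$. Then $\lim\|u-e_j\|=0$.*

*Proof.* For such an $l$, take $b=1$ in the consistency identity and let $a\to\infty$ through even integers. By (9) and Lemma 4(b), $\mathbb EX_uz_l=e^{\bar\Sigma_{jl}}$. Next take $a=1$. This gives $\tau_l^b(v)=0$ for all $b$, where $v=u-e_j$.

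If $v$ had nonempty support, we could choose $l$ in it with $\bar s_l$ within $c$ of the supremum over that support. Lemma 4(a) would then give $\bar v_l=0$. Hence the support is empty, that is, $\max_l|v_l|\to0$.

Write $X_u=z_j+G$, where $G=\langle v,z-\mathbf 1\rangle$. Put $\gamma=\lim\operatorname{Cov}(G,g_j)=\lim\langle v,\Sigma_j\rangle$ and $\nu=\lim\mathbb EG^2$. Since $\max|v_l|\to0$, tilting by $z_j^b$ replaces $G$ by $G+b\gamma$, up to an error vanishing in $L^2$. Also
$$\mathbb EG^3=3\sum_lv_l(\Gamma v)_l^2+\operatorname{tr}\big[(\operatorname{diag}(v)\Gamma)^3\big]\to0 .$$
The identities $\mathbb EX_u^2=e^s$ and $\mathbb EX_u^3=e^{3s}$ therefore read
$$2\gamma+\nu=0,\qquad 2e^s\gamma+\nu+\gamma^2=0 .$$
If $\nu>0$, they give $\gamma^2/\nu=e^s-1>s$, contradicting Cauchy–Schwarz. So $\nu=0$, and $\Gamma\succeq cI$ completes the proof. ∎

**Completion of the proof.** We prove the following statement by induction on $t$, in steps of $c/4$.

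> For every $\delta>0$ there are a moment order, an accuracy $\delta_0$ and a polynomial-time procedure that returns a sublist with two properties. Each member is within $\delta$ of a basis vector. Every $\delta_0$-approximation of an $e_l$ with $s_l\le t$ is a member.

For $t=0$, return the empty list. Assume the statement for $t$, and fix an integer $n$. Run the procedure for $t$ with accuracy $\delta_n\le1/n$, obtaining a sublist $\mathcal A$. Run the first test on the full list with $\delta=1/n$ and $P\ge n$. Accept the survivors $X$ that have $s(X)\le t+c/3$ and are $n$-consistent with all members of $\mathcal A$.

If $\delta_n$ and $\delta_0$ are small enough in terms of $n$, all $\delta_0$-approximations of the $e_l$ with $s_l\le t+c/4$ are accepted.

Suppose that for every $n$ some instance has an accepted vector at distance more than $\delta$ from all basis vectors. The resulting sequence is lognormal with a parameter $s\le t+c/3$. By Lemma 5, it has a leader $j$ with $\bar u_j=1$, and every other supported index has $\bar s_l\le s-c/2<t$. These indices are represented in $\mathcal A$, so Lemma 6 gives a contradiction. Hence some $n$ proves the statement for $t+c/4$.

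After $O(\kappa^2)$ steps all coordinates are covered. Since $\mathbb E(X_u-X_v)^2$ is within constant factors of $\|u-v\|^2$, for small $\delta$ we can group the accepted vectors and keep one for each coordinate. ∎

### D. Proof of Proposition 3

Write $\theta^*=(\Sigma^*,\pi^*)$ for the true parameter. We use two matrix bounds, which follow from the Schur test and from Cauchy–Schwarz respectively.

- **(M1)** If $|Y_{il}-y_i\Sigma_{il}|\le\delta\Sigma_{il}^2$ and $|y_i|\le\delta$ for all $i,l$, then $\|Y\|\le C\delta$.
- **(M2)** If all rows of $Y$ have norm at most $\delta$, then $\|Y\circ X\|\le\delta\|X\|$.

The constant $\delta'$ is chosen after the other accuracy parameters, and $k_0$ is chosen last. The second moments of the variables $1+\langle b_i,\xi\rangle$ give every entry of $\Sigma^*$ to accuracy $O(\delta')$.

**Step filters.** Let $\mathcal S_i=\{0\}\cup\{\Sigma_{il}:l\in[k]\}$ and
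$$\mathcal X_i=\{x+x'-ns_i:\ x,x'\in\mathcal S_i,\ n\in\{0,1,2\}\}.$$
A point of $\mathcal X_i$ in $[s_i-c/2,s_i-c/4]$ has $\max(x,x')\ge c/4$. It therefore lies in one of at most $48\kappa^4$ translates of $\mathcal S_i$. For any $\lambda>0$, the set $\mathcal S_i$ is covered by $[-\lambda,\lambda]$ and $\kappa^2/\lambda^2$ points. Taking $\lambda$ small shows that $[s_i-c/2,s_i-c/4]$ contains an interval of length $8\gamma$ that misses $\mathcal X_i$, where $\gamma=\gamma(\kappa)>0$.

From the estimated entries we can thus find $t_i\in[s_i^*-c/2,s_i^*-c/4]$ at distance at least $2\gamma$ from $\mathcal X_i(\Sigma^*)$. We can also compute exactly the matrix
$$\Phi_{il}=1[\Sigma^*_{il}>t_i].$$
It has unit diagonal and at most $4\kappa^4$ ones in each row and column. By (2), an off-diagonal one implies $s_l^*>s_i^*+c$. So $\Phi-I$ is nilpotent of bounded order, and $\|\Phi\|+\|\Phi^{-1}\|\le C$.

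Fix $\delta>0$. Take a smooth step that equals $1[x>t_i]$ for $|x-t_i|\ge\gamma$, and approximate it in $C^4[-5\kappa,5\kappa]$ by a polynomial in $e^x$. Bernstein polynomials do this with degree and coefficients $O_\delta(1)$. Invert Lemma 1 using the estimate of $s_i^*$, and call the result $f_i$.

By continuity there is $\rho=\rho(\kappa,\delta)>0$ with the following property, once $\delta'$ is small. Whenever $\|\Sigma-\Sigma^*\|\le\rho$,
$$\mathbb Ef_i(e^xz_i)=1[x>t_i]+\chi_i(x)\quad\text{near }\mathcal X_i(\Sigma),\qquad\|\chi_i\|_{C^4[-5\kappa,5\kappa]}\le\delta .$$
We call $f=(f_i)$ a *$\delta$-filter*, and define
$$G(\theta,E)=\operatorname{Cov}_\theta\big(f(\mathbf 1+(I+E)r),r\big).$$

**Lemma 7.** *Let $\theta$ be admissible, $\|\Sigma-\Sigma^*\|\le\rho$ and $k\ge k_0(\kappa,\delta)$. Then $G(\theta,0)=\Phi\Pi+O(\delta)$, and every unit-speed derivative of $G$ at $(\theta,0)$ is $O(\delta)$. The implied constants do not depend on $\delta$.*

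*Proof.* We bound the terms in Lemma 3. In row $i$, put $\psi_n(x)=\mathbb Ef_i^{(n)}(e^xz_i)$. The formulas below evaluate $\psi_0,\psi_1,\psi_2$ and their derivatives only on $\mathcal S_i+\mathcal S_i$. By Lemma 1, the step contributes there only to the value of $\psi_0$. In all other terms we may replace $\psi_n$ by the corresponding expression in $\chi_i$. Its derivatives of orders $0,\dots,4-n$ are $O(\delta)$ throughout $[-2\kappa,2\kappa]$.

*Value.* The matrix $\operatorname{Cov}(f(z),z)-\Phi$ has entries $\chi_i(\Sigma_{il})-\chi_i(0)$. It is $O(\delta)$ by (M1).

*Derivative in $\Sigma$.* By Lemma 1, its entries are
$$\chi_i'(\Sigma_{il})\dot\Sigma_{il}+\tfrac12\dot s_i\big[(\chi_i''-\chi_i')(\Sigma_{il})-(\chi_i''-\chi_i')(0)\big].$$
Since $\chi_i'(\Sigma_{il})=\chi_i'(0)+O(\delta|\Sigma_{il}|)$, the first part is $O(\delta)$ by (M2). The second is $O(\delta)$ by (M1).

*Derivative in $E$.* Its $(i,l)$ entry is $\sum_jE_{ij}\mathbb E[f_i'(z_i)(z_j-1)(z_l-1)]$. Put $x=\Sigma_{ij}$ and $x'=\Sigma_{il}$. By (3), the expectation equals
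$$\Gamma_{jl}\big(\psi_1(x)+\psi_1(x')-\psi_1(0)\big)+K_{jl}\big(\psi_1(x+x')-\psi_1(x)-\psi_1(x')+\psi_1(0)\big).$$
Let $\Psi_{ij}=\psi_1(\Sigma_{ij})-\psi_1(0)$ and $\Psi'_{ij}=\psi_1'(\Sigma_{ij})-\psi_1'(0)$. Both are $O(\delta|\Sigma_{ij}|)$. The first summand contributes
$$(E\circ\Psi)\Gamma+\Psi\circ(E\Gamma)+\operatorname{diag}(\psi_1(0))E\Gamma,$$
which is $O(\delta)$ by (M2).

The second bracket equals $x'\Psi'_{ij}+O(\delta|x|x'^2)$, and $\sum_j|E_{ij}\Sigma_{ij}|\le\kappa$. So the second summand contributes $\Sigma\circ((E\circ\Psi')K)$ plus a matrix with entries $O(\delta\Sigma_{il}^2)$. Write $K=\mathbf 1\mathbf 1^\top+\Gamma$. The row sums of $E\circ\Psi'$ are $O(\delta)$, so (M1) and (M2) bound this contribution by $O(\delta)$.

*Rank-one terms.* The numbers $\alpha_i=\psi_1(0)$ and $\beta_i=\psi_1(s_i)-\psi_1(0)$ are $O(\delta)$, as are their $s_i$-derivatives. Their $E$-derivatives have the form $\sum_jE_{ij}(\omega(\Sigma_{ij})-\omega(0))$, with
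$$\omega=\psi_2\quad\text{and}\quad\omega(x)=e^x\psi_2(s_i+x)-\psi_2(x)+\psi_1(x)$$
respectively. These are also $O(\delta)$. Thus $\alpha,\beta$ and their derivatives have norm $O(\delta\sqrt k)$. The vectors $\Gamma\mathbf 1/k$, $\Gamma\pi$ and their derivatives have norm $O(k^{-1/2})$, so the rank-one terms contribute $O(\delta)$. ∎

**Statistics for the prior.** For a centered random vector $y$ in $H$, define
$$\Lambda(y)=\Pi\log\big(\mathbf 1\mathbf 1^\top+\operatorname{Cov}y\big)\Pi,\qquad q(y)=k^{-1}\operatorname{Cov}(y,\|y\|^2).$$
Let $J(\Sigma)=(2\operatorname{tr}\Gamma/k)\,\Pi\Gamma\Pi$. Its inverse on $H$ has norm $O(1)$.

**Lemma 8.** *Let $k$ be large and $\theta$ admissible.*

*(a) $\Lambda(r)-\Pi\Sigma\Pi$ and its unit-speed derivatives in $\theta$ are $O(k^{-1/2})$.*

*(b) The unit-speed derivative of $q(r)$ in $\theta$ is $-J\dot\pi+O(k^{-1/2}\|\dot\Sigma\|+k^{-1})$.*

*(c) If $\|E\|$ is below a small constant, replacing $r$ by $(I+E)r$ changes $\Lambda$ by $O(\|E\|)$ and $q$ by $O(k^{-1/2}\|E\|)$.*

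*Proof.* (a) By Lemma 3, $\operatorname{Cov}r=\Gamma+D$ with $D=a\mathbf 1^\top+\mathbf 1a^\top+D_0$. The vector $a$, the matrix $D_0$ and their derivatives have norm $O(k^{-1/2})$. Write
$$\log(K+D)=\Sigma+D+D\circ Y,\qquad Y_{il}=\int_0^1(K_{il}+tD_{il})^{-1}dt-1.$$
The symmetric matrices $Y$ and $\dot Y$ have bounded row norms. Hence $(a\mathbf 1^\top)\circ Y=\operatorname{diag}(a)Y$ has Frobenius norm $O(k^{-1/2})$, and (M2) bounds $D_0\circ Y$. The same argument bounds $\dot D\circ Y$ and $D\circ\dot Y$. Finally, $\Pi D\Pi=\Pi D_0\Pi$.

(b) Apply Lemma 3 with $f_i(y)=(y-1)^2$, for which $\alpha=0$ and $\beta_i=2\Gamma_{ii}$. Averaging the rows gives
$$q(r)=k^{-1}\Pi\operatorname{Cov}(z,\|z-\mathbf 1\|^2)-(2\operatorname{tr}\Gamma/k)\Pi\Gamma\pi+O(k^{-1}),$$
in value and in derivative. Both main terms have $\Sigma$-derivative $O(k^{-1/2}\|\dot\Sigma\|)$, and the first does not involve $\pi$.

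(c) The derivative of the entrywise logarithm at $\mathbf 1\mathbf 1^\top+V$ multiplies entries by $1+O(|V_{il}|)$, so (M2) gives the claim for $\Lambda$. For $q$, Lemma 2 bounds the standard deviation of $r^\top Qr$ by $C\|Q\|_F\le C\sqrt k\|Q\|$. Apply this to $Q=I$ and $Q=(I+E)^\top(I+E)-I$. ∎

**The iteration.** The state is an operator $B$ on $H$ and an admissible $\theta=(\Sigma,\pi)$. Put $y=B\xi$, and let $r_\theta$ be drawn from the current model. Update simultaneously:
$$\begin{aligned}
\hat E^\top&=\Pi\Phi^{-1}\big[\operatorname{Cov}(f(\mathbf 1+y),y)-G(\theta,0)\big],\qquad B'=(I-\hat E)B,\\
\Sigma'&=\Sigma+\Lambda(y)-\Lambda(r_\theta),\\
\pi'&=\operatorname{Proj}_{\mathcal P}\big[\pi-J(\Sigma)^{-1}(q(y)-q(r_\theta))\big].
\end{aligned}\tag{12}$$
Let $E=BN-\Pi$, so that $y=(I+E)r_{\theta^*}$. Put
$$\Delta_B=\|E\|,\qquad\Delta_\Sigma=\|\Sigma-\Sigma^*\|,\qquad\Delta_\pi=\sqrt k\|\pi-\pi^*\|,$$
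and let $\Delta$ be their sum.

For a matrix $U$ of bounded norm, with rows $U_i$, and a unit vector $v$, set $F_U=\sum_iv_if_i(1+\langle U_i,r\rangle)$. Then
$$\mathbb E\nabla^nF_U=\sum_iv_i\,\mathbb Ef_i^{(n)}(1+\langle U_i,r\rangle)\,U_i^{\otimes n}.$$
For any tensors $Y_i$ of a common order,
$$\Big\|\sum_iv_iY_i\otimes U_i\Big\|_F\le\|U\|\max_i\|Y_i\|_F.\tag{M3}$$
By Lemma 2, $\|G(\theta^*,E)\|\le C_\delta$ for $\|E\|\le1$. Since $G$ is a polynomial of degree $O_\delta(1)$ in $E$, its second-order Taylor remainder is at most $C_\delta\|E\|^2$. Decrease $\rho$ so that $\rho\le\delta$ and $C_\delta\rho\le\delta$.

Suppose $\Delta_B,\Delta_\Sigma\le\rho$. Integrating Lemma 7 along the segment from $\theta$ to $\theta^*$ gives
$$\operatorname{Cov}(f(\mathbf 1+y),y)=G(\theta^*,E)(I+E)^\top=G(\theta,0)+\Phi E^\top+O(\delta\Delta).$$
Thus $\hat E=E+O(\delta\Delta)$, and the new error matrix is $E-\hat E-\hat EE$. Integrate Lemma 8 along the same segment, and recall that projection onto $\mathcal P$ is nonexpansive. For large $k$ we obtain
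$$\Delta_B'\le C_1\delta\Delta,\qquad\Delta_\Sigma'\le C_1\Delta_B+\delta\Delta,\qquad\Delta_\pi'\le C_1(\Delta_B+\Delta_\Sigma)+\delta\Delta,$$
where $C_1\ge1$ depends only on $\kappa$.

Put $\lambda=1/(8C_1)$ and $\tilde\Delta=\Delta_B+\lambda\Delta_\Sigma+\lambda^2\Delta_\pi$. Then
$$\tilde\Delta'\le\big(\tfrac14+(C_1+2)\delta\lambda^{-2}\big)\tilde\Delta .$$
Fix $\delta=\delta(\kappa)$ so that this factor is at most $1/2$. This also fixes $\rho$, which we take small enough to keep $\Sigma$ admissible. The iteration converges geometrically from any state with $\tilde\Delta\le\lambda\rho$.

**Initialization.** The hypothesis controls each row of the unmixing matrix separately, whereas the iteration needs control in operator norm. The rows of $N^{-1}$ are within $C\delta'$ of the $b_i$. By convex programming we can therefore find $B_0$ with $\|B_0\|\le C$ and rows within $C\delta'$ of the $b_i$. Then $U=B_0N$ has bounded norm, and $\|U_i-e_i\|\le C\delta'$.

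For this step use a $\delta_1$-filter $f$, with $\delta_1$ much smaller than $\rho$. The coefficients $\mathbb Ef_i^{(n)}$ for $F_U$ and $F_I$ differ by $O_{\delta_1}(\delta')$.

- For $n\ge2$, telescope $U_i^{\otimes n}-e_i^{\otimes n}$. Each term has one factor $U_i-e_i$ and at least one factor $U_i$ or $e_i$. So (M3) gives $\|\mathbb E\nabla^n(F_U-F_I)\|_F=O_{\delta_1}(\delta')$.
- For $n=1$, the coefficients themselves are $\psi_1(0)+O_{\delta_1}(\delta'+k^{-1/2})$, and $\psi_1(0)=O(\delta_1)$.

Take $\delta'$ small in terms of $\delta_1$. Lemma 2 bounds the standard deviation of $F_U-F_I$ by $C\delta_1$. With Lemma 7, this yields
$$\hat N^\top:=\Pi\Phi^{-1}\operatorname{Cov}\big(f(\mathbf 1+B_0\xi),\xi\big)=N^\top+O(\delta_1).$$
Start with $B=\hat N^{-1}$ and $\Sigma=\Lambda(B\xi)+\mathbf 1\mathbf 1^\top/k$. Obtain $\pi$ by applying the last update in (12) once to $\mathbf 1/k$. Since $\Delta_\pi=O(1)$ throughout $\mathcal P$, Lemma 8 shows that all three errors are now $O(\delta_1+k^{-1/2})$. So $\tilde\Delta\le\lambda\rho/2$ for a suitable constant $\delta_1$.

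**Errors in the expectations.** The data statistics in (12) are Lipschitz functions of moments of order $O(1)$, with constants $k^{O(1)}$ uniformly over the iterates. The model statistics are computed by simulation, from variables of variance $k^{O(1)}$. We can therefore keep the error of each update below any prescribed $\varepsilon'$ at polynomial cost. Then $\tilde\Delta'\le\tilde\Delta/2+\varepsilon'$, and $O(\log(2/\varepsilon))$ iterations suffice. ∎

### E. Proof of Theorem 1

**Large $k$.** Take $\delta'$ from Proposition 3. Apply Proposition 2 with accuracy $\delta'$, and Proposition 1 with the resulting accuracy $\delta_0$. Let $L$ be the largest moment order used. Choose $k_0$ so that all requirements on $k$ hold, including that the moment errors arising from (5) are below $\delta_0/2$. All these constants depend only on $\kappa$.

By (7) and the definition of $\pi$,
$$M=\operatorname{Cov}(Ah,r)\operatorname{Cov}(r)^{-1},\quad \mathbf a_i=\mathbb Ex_1-M\,\mathbb Ew+M_i/\pi_i,\quad\mu=\Pi\big(\log\pi-\tfrac12\operatorname{diag}\Sigma\big).\tag{13}$$
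Substitute $B\xi$ for $r$ and $(\hat\Sigma,\hat\pi)$ for $\theta$. The covariances are estimated from word pairs, and $\mathbb Ew$ by simulation. These formulas amplify errors by at most $\operatorname{poly}(k,d,1/\sigma)$. Running Proposition 3 to a correspondingly smaller error proves the theorem for $k\ge k_0$.

**Bounded $k$.** Fix $k<k_0$. By compactness, $\mathbb Ehh^\top\succeq I/C$. Whiten with an estimate of $\mathbb Ex_1x_2^\top$ to obtain $W:\mathbb R^d\to\mathbb R^k$ such that $N=WA$ has singular values in $[1/C,C]$. The parameter $\vartheta=(N,\mu,\Sigma)$ then lies in a fixed compact semialgebraic set $\mathcal K$. The functions
$$F_n(\vartheta,\vartheta')=\big\|\mathbb E_\vartheta(Nh)^{\otimes n}-\mathbb E_{\vartheta'}(N'h)^{\otimes n}\big\|_F^2$$
are real analytic near $\mathcal K^2$, because moments of $h$ are integrals of bounded functions against nondegenerate Gaussian densities.

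The ring of germs of real analytic functions on a compact semianalytic set is Noetherian [17]. Hence there is $L$ such that $F_1=\dots=F_L=0$ on $\mathcal K^2$ implies $F_n=0$ for all $n$. In that case the two compactly supported laws of $Nh$ agree. Their support is the simplex whose vertices are the columns of $N$, so $N$ is determined up to relabeling. The law of $\Pi\log h=\Pi\eta$ then determines $\mu$ and $\Sigma$.

The Łojasiewicz inequality [12, Theorem 6.4] states that if $F$ and $D$ are continuous subanalytic functions on a compact subanalytic set, and $F=0$ implies $D=0$, then $|D|^a\le C|F|$ for some $a,C>0$. Apply it to $F=\sum_{n\le L}F_n$, with $D$ the distance between $\vartheta$ and $\vartheta'$ up to relabeling. Matching moments to accuracy $\varepsilon^C$ then determines $\vartheta$ to accuracy $O(\varepsilon)$.

Since $\mathcal K$ has bounded dimension, a grid search with simulated moments finds such a match in polynomial time. Finally,
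$$A=\mathbb E[x_1(Wx_2)^\top]\,N^{-\top}(\mathbb Ehh^\top)^{-1},$$
which again amplifies errors only polynomially. Taking the largest constants over the finitely many $k<k_0$ and the case $k\ge k_0$ completes the proof. ∎
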